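\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Feature Attribution from Arbitrary Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature attribution methods explain a prediction by giving a score to each input feature.
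One way to design such a method is to choose the scores of indicator functions of rectangles, called atoms, and to pass to the limit along piecewise-constant approximations of the model.
Taimeskhanov and Garreau proved that this yields an integral when the atoms come from a finite measure and the method is continuous for the supremum norm.
These hypotheses exclude Integrated Gradients.
In this work, we assume neither.
For every set of features in which the models are smooth, we give necessary and sufficient conditions on the atoms for the construction to converge, together with a formula for the limit.
The earlier theorem is contained in the case of the empty set.
We then determine when atoms with nonnegative slices extend to all ReLU networks, and we characterize averages of path methods without any monotonicity axiom.
Finally, we lower the known bound on the distance between an axiomatic attribution and Gradient$\times$Input from order $d$ to the optimal order $\sqrt d$, where $d$ is the number of features.
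\end{abstract}

\section{Introduction}

Predictive models now inform decisions whose subjects expect a justification, and most of these models are too large to be inspected directly.
Feature attribution answers this demand with one score per input feature.
Many recipes are in use, among them LIME~\cite{ribeiro}, SHAP~\cite{lundberg} and Integrated Gradients~\cite{sty}.
They often disagree, which has prompted a search for principles from which they can be derived and compared.

Taimeskhanov and Garreau~\cite{tg} proposed a constructive principle.
One first explains indicator functions of rectangles, then step functions by linearity, and then general models by a limit.
Their main theorem carries this out when the atomic attributions are the values of a finite signed measure and the method is continuous for the supremum norm.
It recovers partial dependence plots and several removal-based methods~\cite{covert}, but it cannot recover Integrated Gradients.

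This work shows that the obstruction lies in those two hypotheses, and that the construction itself reaches much further.
We start from arbitrary atoms and determine when the limit exists.
The paper makes \textbf{three contributions}:
\begin{itemize}
\item We characterize the atoms for which the construction converges, on a scale of model classes running from continuous functions to polynomials, and we compute the limit (Th.~\ref{th:main}). This contains \cite[Th.~3.2]{tg}.
\item For complete and sensitive atoms, we reduce the first-order criterion to the finiteness of one number and give a rate of convergence (Th.~\ref{th:complete}). The resulting methods are exactly the averages of path methods with boundedly many expected crossings (Th.~\ref{th:paths}).
\item We give an exact criterion for ReLU networks when the slices of the atoms are nonnegative (Th.~\ref{th:relu}), and we replace the factor $d$ in \cite[Th.~2.1]{tg} by the optimal $\sqrt d$ (Th.~\ref{th:remainder}).
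\end{itemize}
Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Related work}

\textbf{Representation of attribution methods.}
The closest work is~\cite{tg}, which also states its theorem for Stieltjes integrators of bounded Vitali variation.
Both versions fall under the first level of our scale.
Fanale~\cite{fanale} gives a Hilbert-space representation of continuous linear attribution functionals, and Zhang et al.~\cite{zhang} characterize the line integral once a path has been fixed.
Neither starts from indicator functions.
Stability of removal-based methods under perturbations of the model is studied in~\cite{lin}.

\textbf{Path methods.}
Following Weber's work on finite games~\cite{weber}, Friedman~\cite{friedman} represented additive cost-sharing methods as averages over monotone paths.
This result was brought to machine learning in~\cite{sty} and made rigorous there by Lundstrom et al.~\cite{lhr,lr}, under an additional positivity axiom.
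Non-monotone paths give methods outside that class, as noted in~\cite{fanale}.
Th.~\ref{th:paths} characterizes a larger class that includes them.
The idea of explaining a tree by crediting the splits crossed by a segment is taken from Merrill et al.~\cite{merrill}.
Particular discrete schemes converging to Integrated Gradients appear in~\cite{wycoff,belahcen}.

\textbf{Tools from analysis.}
The first level of our scale is essentially classical Stieltjes theory; see~\cite{clarkson} for double integrals.
Summation by parts in several variables is standard in quasi-Monte Carlo~\cite{aowen}, and uniform boundedness as a criterion for the convergence of quadrature rules goes back to P\'olya~\cite{polya}.
We also use Smirnov's decomposition of divergence-free measures~\cite{smirnov} and the Gaussian proof of the little Grothendieck inequality~\cite{pisier}.
The forms of these last two arguments that we need are proved in the appendix.

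\section{Limitations of measure-based attribution}\label{sec:limits}

In this section, we recall the existing construction and exhibit a standard method that it misses.

\subsection{Existing framework}

Let $d\ge2$, $[d]=\{1,\dots,d\}$ and $\X=[0,1]^d$.
A feature attribution method maps an input $x\in\X$ and a model $f:\X\to\R$, taken in some vector space, to a vector $\phi(x,f)\in\R^d$.

\begin{definition}[Axioms~\cite{sty,tg}]
The method $\phi$ is
\begin{itemize}
\item \texttt{linear} if $f\mapsto\phi(x,f)$ is linear;
\item \texttt{sensitive} if $\phi(x,f)_j=0$ whenever $f$ does not depend on feature $j$;
\item $x'$-\texttt{complete}, for a baseline $x'\in\X$, if $\sum_j\phi(x,f)_j=f(x)-f(x')$;
\item functionally supremum continuous (\texttt{FSC}) if $f\mapsto\phi(x,f)$ is continuous for $\norm{\cdot}_\infty$.
\end{itemize}
\end{definition}

\begin{theorem}[{Measure-based attribution \cite[Th.~3.2]{tg}}]\label{th:tg}
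Suppose that $\phi$ is \texttt{linear} and \texttt{FSC}, and that there are finite signed Borel measures $\mu_{j,x}$ with $\phi(x,\ind R)_j=\mu_{j,x}(R)$ for all rectangles $R$.
Then $\phi(x,f)_j=\int f\dd\mu_{j,x}$ for all continuous $f$.
\end{theorem}

\subsection{A method outside the previous framework}

The \emph{path method} of a Lipschitz path $\gamma:[0,1]\to\X$ is
\[
\Phi^\gamma(f)_j=\int_0^1\partial_jf(\gamma(s))\,\dot\gamma_j(s)\dd s,\qquad f\in C^1(\X).
\]
Integrated Gradients is the path method of the segment from $x'$ to $x$.

\begin{proposition}[Integrated Gradients is not measure-based]\label{prop:ig}
If $x$ and $x'$ differ in feature $j$ and in at least one other feature, then the $j$-th score of Integrated Gradients is not continuous for $\norm{\cdot}_\infty$ on smooth models.
In particular, it is not the integral of the model against a finite signed measure.
\end{proposition}

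The restriction is more general than this example.
By Th.~\ref{th:paths} below, the only \texttt{sensitive} and \texttt{complete} methods allowed by Th.~\ref{th:tg} are averages over staircases with a bounded number of steps.

\section{Our framework: arbitrary atoms}\label{sec:framework}

From now on, a \emph{rectangle} is a product of intervals of the form $[0,b]$ or $(a,b]$, with $0<a<b\le1$.
The span $\St$ of their indicator functions is the space of \emph{step functions}.

A \emph{grid} $P$ consists, for each coordinate $k$, of cuts $0<t_{k,1}<\dots<t_{k,n_k}<1$ and tags
\[
0\le\xi_{k,0}\le t_{k,1}\le\xi_{k,1}\le\dots\le t_{k,n_k}\le\xi_{k,n_k}\le1 .
\]
The cuts divide $\X$ into rectangles, called cells.
Each cell $C$ receives the point $\xi_C\in\overline C$ formed by the tags of its sides.
The mesh $|P|$ is the largest side length of a cell, and the approximation of a model $f$ is $f_P=\sum_Cf(\xi_C)\ind C\in\St$.

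\begin{definition}[Atomic attribution and convergence]
An \emph{atomic attribution} is any linear map $A:\St\to\R$.
It \emph{converges} on a class of models if $A(f_P)$ has a finite limit as $|P|\to0$ for every $f$ in the class.
We denote the limit by $\overline A(f)$.
\end{definition}

The input $x$ is fixed throughout.
One should think of $A(\ind R)$ as $\phi(x,\ind R)_j$ for one feature $j$, and of $\overline A(f)$ as the resulting score $\phi(x,f)_j$.
No boundedness, measurability or continuity is assumed.

\subsection{Warm-up: Integrated Gradients in dimension two}\label{sec:warm}

Take $d=2$, $x'=(0,0)$ and $x=(1,1)$, and consider the first feature.

\textbf{First step (Choice of the atoms).}
Every step function is, in a unique way, a finite sum
\[
s(y)=h_0(y_2)+\sum_{0<t<1}\ind{y_1>t}\,h_t(y_2),
\]
where $h_t$ is the jump of $s$ across the line $y_1=t$.
The diagonal meets this line at height $t$.
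In the spirit of~\cite{merrill}, we set $A(s)=\sum_{0<t<1}h_t(t)$.

\textbf{Second step (The atoms are not a measure).}
For $0<a<b<1$, we get $A(\ind{(a,b]^2})=-1$.
There are arbitrarily many disjoint squares of this form, so no finite measure takes these values.

\textbf{Last step (The limit exists nonetheless).}
For $f\in C^1(\X)$, there are tags $\eta_i$ with $|\eta_i-t_{1,i}|\le|P|$ such that
\[
A(f_P)=\sum_i\bigl(f(\xi_{1,i},\eta_i)-f(\xi_{1,i-1},\eta_i)\bigr)\longrightarrow\int_0^1\partial_1f(t,t)\dd t .
\]
This is Integrated Gradients.
The computation works because \textbf{once the threshold of the first feature is frozen, the atoms form a measure in the other feature}, here a Dirac mass.

\subsection{Motivation from functional analysis: slices and their variation}

The \emph{variation} of an atomic attribution is
\[
\norm A=\sup\{|A(s)|:\ s\in\St,\ \norm s_\infty\le1\}=\sup_P\sum_C|A(\ind C)|\in[0,\infty].
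\]
We write $\kappa(h)$ for $\int h\dd\kappa$.

\begin{lemma}[Finite variation]\label{lem:riesz}
If $\norm A<\infty$, there is a unique finite signed Borel measure $\kappa$ such that $|A(f_P)-\kappa(f)|\le\norm A\norm{f_P-f}_\infty$ for all continuous $f$ and all grids $P$.
Its total variation is at most $\norm A$.
\end{lemma}

The warm-up suggests applying this lemma after freezing some thresholds.
Fix $u\subset[d]$ and write points of $\X$ as $(t,z)$, with $t\in[0,1]^u$ and $z\in\Z=[0,1]^{[d]\setminus u}$.
A product over the empty set of coordinates is a single point.
Put $E_0=[0,1]$ and $E_a=(a,1]$ for $0<a<1$.
For $t\in[0,1)^u$, put $E_t=\prod_{k\in u}E_{t_k}$.

\begin{definition}[Slices]
The \emph{slice} of $A$ at $t\in[0,1)^u$ is the atomic attribution on $\Z$ given by $A^t(h)=A(\ind{E_t}\otimes h)$.
The \emph{sliced variation} is
\[
K_u(A)=\sup_{t\in[0,1)^u}\norm{A^t}.
\]
When it is finite, $\kappa_t$ denotes the measure on $\Z$ associated with $A^t$ by Lemma~\ref{lem:riesz}.
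\end{definition}

In Section~\ref{sec:warm}, we have $K_\emptyset(A)=\norm A=\infty$, whereas $K_{\{1\}}(A)=1$.

\subsection{General case: necessary and sufficient conditions}

For $v\subset u$, let $\partial_v$ differentiate once in each coordinate of $v$, in increasing order.
Let $C_u$ be the space of models $f$ such that $\partial_vf$ exists and is continuous on $\X$ for all $v\subset u$.
Thus $C_\emptyset$ is the space of all continuous models, and $C^1(\X)\subset C_{\{j\}}$.

Let $T_v=\{t\in[0,1)^u:t_k>0\iff k\in v\}$, which we identify with $(0,1)^v$.
A grid defines on $T_v$ the finitely supported measure
\[
m_{P,v}=\bigotimes_{k\in v}\ \sum_{i=1}^{n_k}(\xi_{k,i}-\xi_{k,i-1})\,\delta_{t_{k,i}},
\]
so that $\int g\dd m_{P,v}$ is a Riemann sum of $g$.
For $v=\emptyset$, it is the value of $g$ at $t=0$.
We call a bounded function $g$ on $T_v$ \emph{grid integrable} if $\int_Rg\dd m_{P,v}$ converges as $|P|\to0$ for every rectangle $R$.
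Bounded functions that are continuous almost everywhere have this property, and the converse holds in one variable (Lemma~\ref{lem:grid}).
We can now state the main theorem.

\begin{theorem}[From arbitrary atoms to general attribution]\label{th:main}
Let $A$ be any atomic attribution and let $u\subset[d]$.
The following are equivalent.
\begin{enumerate}
\item[(i)] $A$ converges on the models $p(t)h(z)$, with $p$ a polynomial and $h$ continuous.
\item[(ii)] $A$ converges on $C_u$.
\item[(iii)] $K_u(A)<\infty$, and $t\mapsto\kappa_t(h)$ is grid integrable on $T_v$ for all $v\subset u$ and all continuous $h$.
\end{enumerate}
In that case, for all $f\in C_u$,
\begin{equation}\label{eq:main}
\overline A(f)=\sum_{v\subset u}\int_{T_v}\int_\Z\partial_vf(t,z)\dd\kappa_t(z)\dd t ,
\end{equation}
where each outer integral exists as the limit of its Riemann sums.

For $u=\{j\}$, the second condition in (iii) is equivalent to the weak continuity of $t\mapsto\kappa_t$ at almost every $t\in(0,1)$, and \eqref{eq:main} becomes, with Lebesgue integrals,
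\begin{equation}\label{eq:first}
\overline A(f)=\int_\Z f(0,z)\dd\kappa_0(z)+\int_0^1\int_\Z\partial_jf(t,z)\dd\kappa_t(z)\dd t .
\end{equation}
\end{theorem}

Here weak continuity refers to testing against continuous functions.
In words, \textbf{the atoms need finite variation only in the features where the model is not assumed smooth.}
Three cases deserve comment.
\begin{itemize}
\item \emph{$u=\emptyset$ contains Th.~\ref{th:tg}.} If $\phi$ is \texttt{linear} and \texttt{FSC}, then $A=\phi(x,\cdot)_j$ converges to $\phi(x,f)_j$ on every continuous $f$, and \eqref{eq:main} reads $\phi(x,f)_j=\kappa(f)$. If moreover $A(\ind R)=\mu(R)$, then $A(f_P)=\mu(f_P)$, so $\kappa=\mu$.
\item \emph{$u=\{j\}$ adds gradient-based methods} (Table~\ref{tab:methods}). By (i), asking for more derivatives in feature $j$ would not admit any further atoms.
\item \emph{$u=[d]$ exhausts the construction.} Any atomic attribution that converges on polynomials is described by \eqref{eq:main}, and it automatically converges on all of $C^d(\X)$.
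\end{itemize}

\begin{remark}
The $2^d$ conditions are distinct.
Take $g$ continuous of unbounded variation on $[0,1]$, and define one-dimensional atoms by $\ind{E_a}\mapsto g(a)$.
Form the tensor product of these atoms in the coordinates of $u$ with evaluation at $0$ in the others.
It satisfies (iii) for $u$, while $K_{u'}=\infty$ whenever $u\not\subset u'$.
\end{remark}

\begin{remark}
No choice of atoms yields the Gradient$\times$Input score $x_j\partial_jf(x)$ when $x_j\neq0$.
Indeed, \eqref{eq:main} with $u=[d]$ bounds the score of a polynomial $p(y_j)$ by a constant times $|p(0)|+\int_0^1|p'|$, and $p'(x_j)$ admits no such bound.
\end{remark}

Now consider one atomic attribution $A_j$ per feature.
We call the family \texttt{sensitive} or $x'$-\texttt{complete} if the corresponding axiom holds on $\St$.
These axioms couple the features, and the coupling makes the integrability condition automatic.

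\begin{theorem}[Complete atoms]\label{th:complete}
Let $(A_j)_{j\in[d]}$ be \texttt{sensitive} and $x'$-\texttt{complete}, and set $K=\max_jK_{\{j\}}(A_j)$.
Then $A_j$ converges on $C_{\{j\}}$ for every $j$ if and only if $K<\infty$.
In that case, for all $f\in C^2(\X)$ and all grids $P$,
\[
\abs{A_j(f_P)-\overline{A_j}(f)}\le|P|\Bigl((2K+4)\norm{\partial_jf}_\infty+3K\sum_{k\ne j}\norm{\partial_k\partial_jf}_\infty\Bigr).
\]
\end{theorem}

For instance, suppose that each slice $A_j^t$ has a constant sign on rectangles.
The two axioms then give $\norm{A_j^t}=|A_j^t(1)|=|\ind{E_t}(x_j)-\ind{E_t}(x'_j)|\le1$, so convergence requires no further assumption.

\section{Applications of our framework}\label{sec:applications}

We now turn to ReLU networks, to existing methods, and to the comparison with Gradient$\times$Input.
In the first two subsections, slices for feature $j$ are taken with $u=\{j\}$.

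\subsection{Feature attribution for ReLU networks}

A ReLU network is a continuous function that equals $a_\Omega^\top y+b_\Omega$ on each region $\Omega$ of a finite polyhedral partition of $\X$.
It need not belong to $C_{\{j\}}$, so convergence requires a separate criterion.

\begin{theorem}[Piecewise affine models]\label{th:relu}
Suppose that $A$ converges on $C_{\{j\}}$ and that $A^t(\ind R)\ge0$ for all $t\in(0,1)$ and all rectangles $R\subset\Z$.
Let $\nu$ be the positive measure $\dd\kappa_t(z)\dd t$ on $\X$.
The following are equivalent.
\begin{enumerate}
\item[(i)] $A$ converges on all continuous piecewise affine models.
\item[(ii)] $A$ converges on all single neurons $y\mapsto\max(a^\top y-b,0)$.
\item[(iii)] $\nu(\{y:a^\top y=b\})=0$ for all $a\in\R^d$ with $a_j\ne0$ and all $b\in\R$.
\end{enumerate}
In that case, $\overline A(f)=\kappa_0(f(0,\cdot))+\sum_\Omega(a_\Omega)_j\,\nu(\Omega)$ for every such model.
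\end{theorem}

Up to the boundary term, the score is a weighted sum of the local slopes of the network.
By linearity, the formula extends to differences of two atomic attributions that satisfy these conditions.

\subsection{Recovering gradient-based methods}

Any family of measures $(\kappa_t)_{t\in[0,1)}$ that is bounded in total variation and weakly continuous almost everywhere defines atoms by $A(\ind{E_t}\otimes h)=\kappa_t(h)$.
These atoms converge to \eqref{eq:first}.
Table~\ref{tab:methods} lists some choices.

\begin{table}[ht]
\centering
\caption{\label{tab:methods}Slices that recover existing methods through \eqref{eq:first}. Here $\sigma(t)=\ind{x_j>t}-\ind{x'_j>t}$, and $(t,z(t))$ is the point of the segment $[x',x]$ with $j$-th coordinate $t$. Except in the first row, $\kappa_0=0$ and the formula is for $t>0$. In the fourth row, the conditional law is assumed weakly continuous at almost every $t$.}
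\medskip
\begin{tabular}{ll}
\toprule
\textbf{Slice $\kappa_t$} & \textbf{Method}\\
\midrule
$\mu_{j,x}(E_t\times\cdot)$ & any method of Th.~\ref{th:tg} \cite{tg}\\
$\sigma(t)\,\delta_{z(t)}$ & Integrated Gradients \cite{sty}\\
$\E[\sigma(t)\,\delta_{z(t)}]$, with a random baseline & Expected Gradients \cite{erion}\\
$\sigma(t)\,\mathbb P(X_{-j}\in\cdot\mid X_j=t)$ & uncentered Accumulated Local Effects \cite{apley}\\
$p(t,z)\dd z$, with $p$ a continuous density & average gradient under $p$\\
\bottomrule
\end{tabular}
\end{table}

Th.~\ref{th:relu} separates the second and third rows.
An oblique segment with $x_j>x'_j$ lies in a hyperplane with $a_j\ne0$, so its atoms fail to converge on some neuron.
If the baseline has a density, the segment almost surely meets a given hyperplane at most once.
Treating $t<x_j$ and $t\ge x_j$ separately, where the slices have opposite signs, we see that the atoms of Expected Gradients then converge on every ReLU network.

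The next result describes all the methods produced by Th.~\ref{th:complete}.

\begin{theorem}[Path methods without monotonicity]\label{th:paths}
Fix $x,x'\in\X$ and a linear map $\Phi:C^1(\X)\to\R^d$.
The following are equivalent.
\begin{enumerate}
\item[(i)] There are \texttt{sensitive}, $x'$-\texttt{complete} atoms $(A_j)$ such that each $A_j$ converges on $C_{\{j\}}$ and $\overline{A_j}(f)=\Phi(f)_j$ for $f\in C^1(\X)$.
\item[(ii)] $\Phi$ is $x'$-\texttt{complete}, and there is $K<\infty$ such that, for all $j$ and $f$,
\[
|\Phi(f)_j|\le K\int_0^1\max_z|\partial_jf(t,z)|\dd t .
\]
\item[(iii)] $\Phi=\E[\Phi^\Gamma]$ for a random Lipschitz path $\Gamma$ from $x'$ to $x$ in $\X$ such that, for some $K'<\infty$, all $j$ and all continuous $g\ge0$,
\[
\E\int_0^1g(\Gamma_j(s))\,|\dot\Gamma_j(s)|\dd s\le K'\int_0^1g(t)\dd t .
\]
\end{enumerate}
Moreover, $\Phi$ is \texttt{sensitive}, $x'$-\texttt{complete} and \texttt{FSC} if and only if (iii) holds with $\Gamma$ made of at most $N$ axis-parallel segments, for some deterministic $N$.
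\end{theorem}

The inequality in (iii) says that almost every threshold of every feature is crossed at most $K'$ times on average.
Averages of monotone paths, which are the subject of~\cite{friedman,lhr}, satisfy it with $K'=1$.
Note that the average is taken under a probability measure, although no sign condition is imposed on $\Phi$.

\subsection{Optimal distance to Gradient\texorpdfstring{$\times$}{x}Input}

For $f\in C^2(\X)$ and $x_0\in\X$, let
\[
R_{x_0}(y)=f(y)-f(x_0)-\nabla f(x_0)^\top(y-x_0),\qquad M=\max_\X\norm{\nabla^2f}_{\mathrm{op}} .
\]
A \texttt{linear}, \texttt{sensitive}, $x'$-\texttt{complete} method satisfies $\phi(x,f)=\nabla f(x_0)\odot(x-x')+\phi(x,R_{x_0})$, where $\odot$ is the entrywise product \cite[Lemma~2.1]{tg}.
If it is also $L$-Lipschitz, meaning $\norm{\phi(x,g)}_2\le L\norm g_\infty$ for all bounded $g$, then \cite[Th.~2.1]{tg} bounds the Euclidean norm of the last term by $LMd/2$.
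Under the same assumptions, the correct order is $\sqrt d$.

\begin{theorem}[Optimal bound on the remainder]\label{th:remainder}
Every \texttt{linear}, \texttt{sensitive}, $L$-Lipschitz method satisfies
\[
\norm{\phi(x,R_{x_0})}_2\le\frac58\sqrt{\frac\pi2}\,LM\sqrt d\le0.79\,LM\sqrt d .
\]
Conversely, for every $d\ge2$ and $L\ge\pi$, there is such a method, which is also $0$-\texttt{complete}, and there are $x$, $x_0$ and $f$ with $M=1$ for which $\norm{\phi(x,R_{x_0})}_2\ge L\sqrt d/11$.
\end{theorem}

The upper bound is smaller than $LMd/2$ for all $d\ge3$.

\section{Conclusion}

We have determined when attributions chosen for indicator functions extend to the model classes $C_u$, and we have computed the extension.
Measures form the first level of this scale.
The next level contains Integrated Gradients and, under the usual axioms, consists of averages of path methods.
The last level contains all atoms that converge on polynomials.

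Two questions remain open.
Convergence on the isotropic class $C^1(\X)$ lies between the conditions for $u=\{j\}$ and $u=[d]$, and we do not have an exact description of it in terms of slices.
We also do not know the analogue of Th.~\ref{th:relu} for general signed slices.

\appendix

\section{Appendix for Section~\ref{sec:framework}}

\begin{lemma}[Grid integrability]\label{lem:grid}
Let $g$ be a bounded function on $T_v$, with $v\neq\emptyset$.
\begin{enumerate}
\item[(a)] If $g$ is continuous almost everywhere, then it is grid integrable, and its Riemann sums converge to its Lebesgue integral.
\item[(b)] The function $g$ is grid integrable if and only if $\int wg\dd m_{P,v}$ converges for all polynomials $w$. In that case, it converges for all continuous $w$ on $[0,1]^v$.
\item[(c)] If $|v|=1$ and $g$ is grid integrable, then $g$ is continuous almost everywhere.
\end{enumerate}
\end{lemma}

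\begin{proof}
(a) We have $\int g\dd m_{P,v}=\int g(\theta_P(s))\dd s$, where the integral runs over $\prod_{k\in v}(\xi_{k,0},\xi_{k,n_k}]$ and $\theta_P$ sends $s_k\in(\xi_{k,i-1},\xi_{k,i}]$ to $t_{k,i}$.
Since $\norm{\theta_P(s)-s}_\infty\le|P|$, dominated convergence applies along any sequence of grids with vanishing mesh.
The same holds for $g\ind R$.

(b) The measures $m_{P,v}$ have mass at most $1$, and continuous functions are uniform limits of step functions.
Hence grid integrability gives convergence for all continuous $w$.
Conversely, given a rectangle $R$ and $\varepsilon>0$, choose a polynomial $w$ with $\int|w-\ind R|\dd t\le\varepsilon$.
By (a), applied to $|w-\ind R|$,
\[
\limsup_{|P|\to0}\abs{\int(w-\ind R)\,g\dd m_{P,v}}\le\varepsilon\norm g_\infty .
\]
So convergence for polynomials implies the Cauchy criterion for $\int_Rg\dd m_{P,v}$.

(c) Take the tags $i/n$, $0\le i\le n$, and an arbitrary cut in each interval $I_i=((i-1)/n,i/n)$.
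Convergence of the Riemann sums forces $\frac1n\sum_i\operatorname{osc}_{I_i}g\to0$.
For $\eta>0$, the irrational points at which $g$ has oscillation at least $\eta$ are covered by the $I_i$ with $\operatorname{osc}_{I_i}g\ge\eta$.
The total length of these intervals is at most $\frac1{\eta n}\sum_i\operatorname{osc}_{I_i}g$, so those points form a null set.
\end{proof}

\section{Appendix for Section~\ref{sec:applications}}

The following is a form of Smirnov's theorem~\cite{smirnov}.
We include the smoothing argument, which is also due to him.

\begin{lemma}[Smirnov]\label{lem:smirnov}
Let $\tau\ne0$ be a finite $\R^d$-valued measure on $\X$ such that $\sum_j\tau_j(\partial_jf)=0$ for all $f\in C^1(\X)$.
Let $\ell=|\tau|(\X)$, where $|\tau|$ is the Euclidean total variation measure.
There is a random $1$-Lipschitz path $\gamma:[0,\ell]\to\X$ such that $\gamma(0)$ and $\gamma(\ell)$ have the same law and, for all $j$ and all continuous $\psi$,
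\[
\E\int_0^\ell\psi(\gamma)\,\dot\gamma_j\dd s=\int\psi\dd\tau_j,\qquad
\E\int_0^\ell|\psi(\gamma)|\,|\dot\gamma_j|\dd s\le\int|\psi|\dd|\tau_j| .
\]
\end{lemma}

\begin{proof}
Let $\eta_\varepsilon$ be the centered Gaussian density with covariance $\varepsilon I$.
Set $\rho_\varepsilon=|\tau|*\eta_\varepsilon>0$ and $b_\varepsilon=(\tau*\eta_\varepsilon)/\rho_\varepsilon$.
The field $b_\varepsilon$ is smooth, $\norm{b_\varepsilon}_2\le1$ pointwise, and $\operatorname{div}(\rho_\varepsilon b_\varepsilon)=0$.
Its flow on $\R^d$ is therefore defined for all times and preserves $\rho_\varepsilon\dd y$, by Liouville's theorem.

Let $\gamma^\varepsilon$ be the trajectory on $[0,\ell]$ started from the probability density $\rho_\varepsilon/\ell$.
Extend $\psi$ to a bounded continuous function on $\R^d$.
By stationarity,
\[
\E\int_0^\ell\psi(\gamma^\varepsilon)\dot\gamma^\varepsilon_j\dd s=\int\psi\,(\tau_j*\eta_\varepsilon)\dd y,\qquad
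\E\int_0^\ell|\psi(\gamma^\varepsilon)||\dot\gamma^\varepsilon_j|\dd s\le\int|\psi|\,(|\tau_j|*\eta_\varepsilon)\dd y .
\]
By the Arzel\`a--Ascoli theorem, the laws of $\gamma^\varepsilon$, $\varepsilon\le1$, are tight on the space of $1$-Lipschitz paths with the uniform topology.
Let $\gamma$ be a limit in law along a sequence $\varepsilon\to0$.
On this space, uniform convergence implies weak-$*$ convergence of derivatives in $L^\infty$.
Hence the first path functional above is bounded and continuous, and the second is nonnegative and lower semicontinuous.
Both relations pass to the limit.
Finally, each $\gamma(s)$ has law $|\tau|/\ell$.
Thus $\gamma$ is almost surely in $\X$ at all rational times, and so at all times.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

We write $\omega(g,\delta)=\sup\{|g(y)-g(y')|:\norm{y-y'}_\infty\le\delta\}$.
Given $u$, the part of a grid $P$ that concerns $\Z$ is denoted by $Q$.

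\subsection{Proof of Proposition~\ref{prop:ig}}

Choose $k\ne j$ with $x_k\ne x'_k$.
The affine function $l(y)=(x_k-x'_k)(y_j-x'_j)-(x_j-x'_j)(y_k-x'_k)$ vanishes on the segment $[x',x]$.
The models $\sin(nl)/n$ tend uniformly to $0$, but their $j$-th score equals $(x_j-x'_j)(x_k-x'_k)\ne0$ for all $n$. \qed

\subsection{Proof of Lemma~\ref{lem:riesz}}

The map $A$ extends, with the same norm, to the uniform closure of $\St$, which contains the continuous functions.
Take for $\kappa$ the Riesz--Markov measure of this extension restricted to continuous functions.
The inequality follows, and it forces $\kappa(f)=\lim A(f_P)$, which gives uniqueness. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{Step 1 (Summation by parts).}
In one variable,
\begin{equation}\label{eq:abel}
g_P=g(\xi_0)\ind{E_0}+\sum_{i=1}^n\bigl(g(\xi_i)-g(\xi_{i-1})\bigr)\ind{E_{t_i}} .
\end{equation}
Let $f\in C_u$.
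Apply \eqref{eq:abel} in each coordinate of $u$, and write the differences as integrals of derivatives.
This gives
\begin{equation}\label{eq:exact}
A(f_P)=\sum_{v\subset u}\ \sum_{i\in\prod_{k\in v}[n_k]}\ \int_{B_i}A^{t_i}\bigl(\partial_vf(\hat s,\cdot)_Q\bigr)\dd s .
\end{equation}
Here $B_i=\prod_{k\in v}[\xi_{k,i_k-1},\xi_{k,i_k}]$, the point $t_i\in T_v$ has coordinates $t_{k,i_k}$ for $k\in v$, and $\hat s$ completes $s$ by the coordinates $\xi_{k,0}$ for $k\in u\setminus v$.

Suppose that $K_u(A)<\infty$.
We have $\norm{\hat s-t_i}_\infty\le|P|$.
By Lemma~\ref{lem:riesz}, the integrand in \eqref{eq:exact} differs from $\kappa_{t_i}(\partial_vf(t_i,\cdot))$ by at most $2K_u(A)\,\omega(\partial_vf,|P|)$.
For each $v$, the volumes of the $B_i$ add up to at most $1$.
Hence, as $|P|\to0$,
\begin{equation}\label{eq:approx}
A(f_P)=\sum_{v\subset u}\int\kappa_t\bigl(\partial_vf(t,\cdot)\bigr)\dd m_{P,v}(t)+o(1).
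\end{equation}

\textbf{Step 2 ((iii) implies (ii) and \eqref{eq:main}).}
On continuous functions $\psi$ on $[0,1]^v\times\Z$, the linear forms $\psi\mapsto\int\kappa_t(\psi(t,\cdot))\dd m_{P,v}(t)$ have norm at most $K_u(A)$.
By Lemma~\ref{lem:grid}(b), they converge on products $w(t)h(z)$ of continuous functions.
These products span a dense subspace, so the forms converge on every $\psi$.
Now use \eqref{eq:approx}.

That (ii) implies (i) is clear.
Assume (i) in the next two steps.

\textbf{Step 3 (The sliced variation is finite).}
Fix $v\subset u$.
Call a grid \emph{anchored} if $\xi_{k,0}=0$ and $\xi_{k,n_k}=1$ for all $k\in u$.
For an anchored $P$ and $f(t,z)=h(z)\prod_{k\in v}t_k$, formula \eqref{eq:abel} gives
\[
A(f_P)=\Lambda_P(h):=\int A^t(h_Q)\dd m_{P,v}(t).
\]
Each $\Lambda_P$ is a finite combination of point evaluations, hence a bounded linear form on the continuous functions on $\Z$.
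There are $\delta>0$ and $c<\infty$ such that $\norm{\Lambda_P}\le c$ for all anchored $P$ with $|P|\le\delta$.
Otherwise, there would be a sequence of grids with vanishing mesh along which the norms diverge, while $\Lambda_P(h)$ converges for every $h$.
This contradicts the Banach--Steinhaus theorem.

If $Q$ is tagged at the centers of its cells, the tags are distinct, and $\norm{\Lambda_P}$ equals the sum over the cells $C$ of $Q$ of $\abs{\int A^t(\ind C)\dd m_{P,v}(t)}$.
This sum cannot decrease when $Q$ is refined.
Therefore
\begin{equation}\label{eq:avg}
\norm{\int A^t\dd m_{P,v}(t)}\le c\qquad\text{for all anchored $P$ with $|P|\le\delta$.}
\end{equation}

It remains to pass from these averages to individual slices.
Fix an integer $n\ge2/\delta$.
Let $\mathcal M$ be the set of measures $\sum_i(\xi_i-\xi_{i-1})\delta_{t_i}$ coming from anchored one-dimensional grids of mesh at most $\delta$.
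It contains $m_*=\frac1n\sum_{i=1}^n\delta_{c_i}$, obtained from the tags $i/n$ and the cuts $c_i=(i-\frac12)/n$.

Let $a,b\in[\frac{i-1}n,\frac in]\cap(0,1)$.
Moving the $i$-th cut to $a$ or to $b$ gives $m,m'\in\mathcal M$ with $\delta_a-\delta_b=n(m-m')$.
Any two points $a,b$ of $(0,1)$ are linked by at most $n$ such pairs.
Thus $\delta_a-\delta_b$ is always a linear combination of elements of $\mathcal M$ whose coefficients have absolute sum at most $2n^2$.
Since
\[
\delta_a=m_*+\frac1n\sum_{i=1}^n(\delta_a-\delta_{c_i}),
\]
the same holds for $\delta_a$, with the bound $1+2n^2$.
The coordinates of a grid can be chosen independently.
Taking tensor products and using \eqref{eq:avg}, we obtain $\norm{A^t}\le c\,(1+2n^2)^{|v|}$ for every $t\in T_v$.
The finitely many sets $T_v$ cover $[0,1)^u$, so $K_u(A)<\infty$.

\textbf{Step 4 (Grid integrability).}
Fix a nonempty $v\subset u$, a polynomial $w$ on $[0,1]^v$ and a continuous $h$.
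Let $W(t)$ be the integral of $w$ over $\prod_{k\in v}[0,t_k]$, and apply \eqref{eq:approx} to $f=W\otimes h$.
The term indexed by $v'$ vanishes if $v'\not\subset v$, because $W$ depends only on the coordinates in $v$.
It also vanishes if $v'\subsetneq v$, because $\partial_{v'}W=0$ on $T_{v'}$.
Hence $\int w(t)\kappa_t(h)\dd m_{P,v}(t)$ converges, and Lemma~\ref{lem:grid}(b) gives (iii).

\textbf{Step 5 (The case $u=\{j\}$).}
By Lemma~\ref{lem:grid}(a) and (c), the second condition in (iii) says that each function $t\mapsto\kappa_t(h)$ is continuous almost everywhere.
Take the union of the exceptional sets over a countable dense family of functions $h$.
Outside this null set, $t\mapsto\kappa_t$ is weakly continuous, since the $\kappa_t$ are uniformly bounded.
The converse is immediate.
Finally, $t\mapsto\kappa_t(\partial_jf(t,\cdot))$ is then bounded and continuous almost everywhere, so Lemma~\ref{lem:grid}(a) turns \eqref{eq:main} into \eqref{eq:first}. \qed

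\subsection{Proof of Theorem~\ref{th:complete}}

The condition $K<\infty$ is necessary by Th.~\ref{th:main}.
Assume it, fix $j$, and let $\kappa_t$ be the measures of the slices of $A_j$.

\textbf{Step 1 (Completeness controls the change of the slices).}
Let $(a_i,b_i]$ be finitely many disjoint intervals with $0<a_i\le b_i<1$.
Let $h_i\in C^1(\Z)$ satisfy $\norm{h_i}_\infty\le\beta_0$ and $\norm{\partial_kh_i}_\infty\le\beta_k$ for $k\ne j$.
We claim that
\begin{equation}\label{eq:bv}
\sum_i\abs{\kappa_{a_i}(h_i)-\kappa_{b_i}(h_i)}\le2\beta_0+K\sum_{k\ne j}\beta_k .
\end{equation}
Changing the signs of the $h_i$, we may assume that all the differences are nonnegative.
For a grid $Q$ on $\Z$, put $s=\sum_i\ind{(a_i,b_i]}\otimes(h_i)_Q$.
By disjointness, $\norm s_\infty\le\beta_0$.
Likewise, for $k\ne j$, the jump of $s$ across the cut $y_k=t_{k,m}$ has supremum norm at most $\beta_k(\xi_{k,m}-\xi_{k,m-1})$.

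Write $s$ as a function independent of $y_k$ plus the sum over $m$ of $\ind{y_k>t_{k,m}}$ times these jumps.
By sensitivity, $A_k$ vanishes on the first term.
The definition of $K$ then gives $|A_k(s)|\le K\beta_k$.
By completeness,
\[
\sum_i(A_j^{a_i}-A_j^{b_i})\bigl((h_i)_Q\bigr)=A_j(s)=s(x)-s(x')-\sum_{k\ne j}A_k(s)\le2\beta_0+K\sum_{k\ne j}\beta_k .
\]
Letting $|Q|\to0$ proves \eqref{eq:bv}.

\textbf{Step 2 (Convergence).}
Taking all $h_i$ equal to $h\in C^1(\Z)$ shows that $t\mapsto\kappa_t(h)$ has bounded variation on $(0,1)$.
It is thus continuous outside a countable set.
By uniform approximation, this last property holds for all continuous $h$.
Th.~\ref{th:main} applies.

\textbf{Step 3 (Rate).}
Put $h_s=\partial_jf(s,\cdot)$, $\beta_0=\norm{\partial_jf}_\infty$ and $\beta=\sum_{k\ne j}\norm{\partial_k\partial_jf}_\infty$.
Drop the index $j$ from cuts and tags.
Since $A_j^0=0$,
\[
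A_j(f_P)=\sum_i\int_{\xi_{i-1}}^{\xi_i}A_j^{t_i}\bigl((h_s)_Q\bigr)\dd s,\qquad
\overline{A_j}(f)=\int_0^1\kappa_s(h_s)\dd s .
\]
Replacing $A_j^{t_i}((h_s)_Q)$ by $\kappa_{t_i}(h_s)$ costs at most $K\beta|P|$, by Lemma~\ref{lem:riesz}.
The intervals $[0,\xi_0]$ and $[\xi_n,1]$ contribute at most $2K\beta_0|P|$.
With $s_i(\theta)=\xi_{i-1}+\theta(\xi_i-\xi_{i-1})$, the remaining error is at most
\[
\int_0^1\sum_i(\xi_i-\xi_{i-1})\abs{\bigl(\kappa_{t_i}-\kappa_{s_i(\theta)}\bigr)\bigl(h_{s_i(\theta)}\bigr)}\dd\theta .
\]
For $0<\theta<1$, the half-open interval between $t_i$ and $s_i(\theta)$ lies in $(\xi_{i-1},\xi_i]$, so these intervals are disjoint.
As $\xi_i-\xi_{i-1}\le2|P|$, inequality \eqref{eq:bv} bounds the last display by $2|P|(2\beta_0+K\beta)$.
Adding the three errors gives the result. \qed

\subsection{Proof of Theorem~\ref{th:relu}}

Drop the index $j$ from cuts and tags, and define the positive measures
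\[
\nu_P=\sum_i\mathrm{Leb}|_{[\xi_{i-1},\xi_i]}\otimes\sum_{C\text{ cell of }Q}A^{t_i}(\ind C)\,\delta_{\xi_C} .
\]
Let $f$ belong to $C_{\{j\}}$ or be continuous piecewise affine.
Let $Df$ be its right derivative in $y_j$, set to $0$ on $\{y_j=1\}$.
By \eqref{eq:abel},
\begin{equation}\label{eq:nuP}
A(f_P)=A^0\bigl(f(\xi_0,\cdot)_Q\bigr)+\int Df\dd\nu_P ,
\end{equation}
and the first term tends to $\kappa_0(f(0,\cdot))$.
Every continuous function is $\partial_jf$ for some $f\in C_{\{j\}}$.
So \eqref{eq:first} shows that $\nu_P\to\nu$ weakly.

\textbf{(iii) implies (i).}
Let $f$ be continuous piecewise affine.
Let $N$ be the union of $\{y_j=1\}$ and of the hyperplanes on which two affine pieces of $f$ with different $j$-th slopes agree.
By (iii), $\nu(N)=0$.

At $y\notin N$, all the affine pieces that take the value $f(y)$ have the same $j$-th slope $c$.
Near $y$, the function $f$ takes only values of these pieces.
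On a short segment near $y$ parallel to the $j$-th axis, $f(t,z)-ct$ is then continuous and takes finitely many values, so it is constant.
Thus $Df=c$ near $y$, and $c=(a_\Omega)_j$ if $y\in\Omega$.
The bounded Borel function $Df$ is therefore continuous $\nu$-almost everywhere.
The portmanteau theorem gives $\int Df\dd\nu_P\to\sum_\Omega(a_\Omega)_j\nu(\Omega)$.

That (i) implies (ii) is clear.

\textbf{(ii) implies (iii).}
Let $H=\{y:a^\top y=b\}$, where we may assume $a_j>0$, and let $f(y)=\max(a^\top y-b,0)$.
Fix cuts on $\Z$ with mesh at most $\delta$.
Choose the tags at endpoints so that $\xi_C$ maximizes $\sum_{k\ne j}a_kz_k$ over each closed cell, and call this grid $Q^+$.
Define $Q^-$ by minimizing instead.
Complete both with the same cuts and tags in coordinate $j$, to obtain grids $P^\pm$.

Let $H_s=\{z\in\Z:(s,z)\in H\}$, and let $U_s$ be the union of the cells whose closure meets $H_s$.
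For $y_j<1$, we have $Df(y)=a_j\ind{a^\top y\ge b}$.
For all but finitely many $s$, the values of $Df(s,\cdot)$ at the two tags of a cell $C$ thus differ by $a_j\ind{C\subset U_s}$.
Hence
\begin{equation}\label{eq:gap}
\int Df\dd\nu_{P^+}-\int Df\dd\nu_{P^-}=a_j\sum_i\int_{\xi_{i-1}}^{\xi_i}A^{t_i}(\ind{U_s})\dd s .
\end{equation}

For each $s$, choose a continuous $h_s:\Z\to[0,1]$ that equals $1$ on $H_s$ and vanishes on the closures of the cells outside $U_s$.
If $Q'$ refines the fixed cuts, then $(h_s)_{Q'}\le\ind{U_s}$.
By positivity, $\kappa_t(h_s)\le A^t(\ind{U_s})$ for all $t\in(0,1)$.

Now let the mesh in coordinate $j$ tend to $0$ along a sequence.
At every point $s$ of weak continuity, the lower limit of the integrand in \eqref{eq:gap} is at least $\kappa_s(h_s)\ge\kappa_s(H_s)$.
By Fatou's lemma, the lower limit of \eqref{eq:gap} is at least $a_j\nu(H)$.
This holds for every $\delta>0$.
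By (ii) and \eqref{eq:nuP}, the left side of \eqref{eq:gap} tends to $0$ with the mesh, so $\nu(H)=0$. \qed

\subsection{Proof of Theorem~\ref{th:paths}}

\textbf{(i) or (iii) implies (ii).}
Under (i), sensitivity gives $\kappa_0=0$, so \eqref{eq:first} gives the inequality.
Completeness passes to the limit because $f_P\to f$ uniformly.
Under (iii), take $g(t)=\max_z|\partial_jf(t,z)|$ for the inequality, and use the chain rule for completeness.

\textbf{A consequence of (ii).}
Under (ii), the map $\partial_jf\mapsto\Phi(f)_j$ is well defined and bounded on a subspace of the continuous functions that contains the polynomials.
Hence $\Phi(f)_j=\nu_j(\partial_jf)$ for a finite signed measure $\nu_j$.
By density, $|\nu_j(\psi)|\le K\int_0^1\max_z|\psi(t,z)|\dd t$ for all continuous $\psi$.
Taking the supremum over $\psi$ with $|\psi(y)|\le g(y_j)$ gives
\begin{equation}\label{eq:marginal}
\int g(y_j)\dd|\nu_j|(y)\le K\int_0^1g(t)\dd t\qquad\text{for all continuous }g\ge0 .
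\end{equation}

\textbf{(ii) implies (iii).}
Let $\lambda$ be the vector measure of the segment, defined by $\lambda_j(\psi)=(x_j-x'_j)\int_0^1\psi(x'+s(x-x'))\dd s$.
If $\tau=\nu-\lambda$ is zero, take $\Gamma$ to be the segment.
Otherwise, completeness allows us to apply Lemma~\ref{lem:smirnov} to $\tau$.
Let $\Gamma$ go straight from $x'$ to $\gamma(0)$, follow $\gamma$, return straight to $x'$, and then go straight to $x$.

Since $\gamma(0)$ and $\gamma(\ell)$ have the same law, the first and third pieces cancel in expectation.
Thus $\E[\Phi^\Gamma(f)_j]=(\tau_j+\lambda_j)(\partial_jf)=\Phi(f)_j$.
Each of the three segments contributes at most $\int_0^1g$ to the crossing integral.
By Lemma~\ref{lem:smirnov} and \eqref{eq:marginal}, the path $\gamma$ contributes at most $(K+1)\int_0^1g$ in expectation.
So (iii) holds with $K'=K+4$.

\textbf{(ii) implies (i).}
Let $W$ have independent coordinates with a common smooth density supported in $(0,1)$.
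For $s\in\St$, put $s^\varepsilon(y)=\E[s((y-\varepsilon W)_+)]$, where the positive part is taken coordinatewise.
In one variable, this fixes constants and sends $\ind{(t,1]}$ to $r_\varepsilon(\cdot-t)$, where $r_\varepsilon(a)=\mathbb P(\varepsilon W_1<a)$.
It also respects tensor products.
Consequently $s^\varepsilon$ is smooth, $s^\varepsilon(y)\to s(y)$ at every $y$ as $\varepsilon\to0$, and $s^\varepsilon$ does not depend on $y_j$ if $s$ does not.

Since $r'_\varepsilon$ is a probability density, (ii) gives $|\Phi((\ind{(t,1]}\otimes h)^\varepsilon)_j|\le K\norm h_\infty$ for every step function $h$ on $\Z$.
In particular, $(\Phi(s^{1/n})_j)_{n\ge1}$ is a bounded sequence for every $s\in\St$.
Fix a Banach limit, and define $A_j(s)$ as its value on this sequence.
These atoms are linear, \texttt{sensitive} and $x'$-\texttt{complete}, and $K_{\{j\}}(A_j)\le K$.
By Th.~\ref{th:complete}, $A_j$ converges on $C_{\{j\}}$.

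It remains to identify the limit.
Fix a continuous $h$ on $\Z$.
By \eqref{eq:marginal}, the measure $B\mapsto\int_{B\times\Z}h(z)\dd\nu_j$ has a bounded density $q_h$ on $[0,1]$.
For a grid $Q$ and $\varepsilon\le|Q|$, we have $\norm{(h_Q)^\varepsilon-h}_\infty\le\omega(h,2|Q|)$.
Therefore
\[
\abs{\Phi\bigl((\ind{(t,1]}\otimes h_Q)^\varepsilon\bigr)_j-\int_0^1r'_\varepsilon(a-t)\,q_h(a)\dd a}\le K\,\omega(h,2|Q|).
\]
At a Lebesgue point $t\in(0,1)$ of $q_h$, the integral tends to $q_h(t)$.
Hence $|A_j^t(h_Q)-q_h(t)|\le K\omega(h,2|Q|)$, and letting $|Q|\to0$ gives $\kappa_t(h)=q_h(t)$.
So the measures $\dd\kappa_t(z)\dd t$ and $\nu_j$ agree on all products $w(t)h(z)$ of continuous functions, and they are equal.
By \eqref{eq:first}, $\overline{A_j}(f)=\nu_j(\partial_jf)=\Phi(f)_j$.

\textbf{The last assertion.}
A path with at most $N$ axis-parallel segments satisfies $|\Phi^\gamma(f)_j|\le2N\norm f_\infty$.
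An average of such path methods from $x'$ to $x$ is thus \texttt{FSC}, \texttt{sensitive} and $x'$-\texttt{complete}.

Conversely, let $\Phi$ have these three properties.
Let $\gamma_y$ be the staircase from $x'$ to $y$ that changes the coordinates in the order $1,\dots,d$, and put $\Psi=\Phi-\Phi^{\gamma_x}$.
By \texttt{FSC} and the Riesz--Markov theorem, $\Psi(f)_j=\mu_j(f)$ for finite signed measures $\mu_j$.
Let $p_j$ set the $j$-th coordinate to $0$.
By sensitivity,
\[
\Psi(f)_j=\int\bigl(f(y)-f(p_jy)\bigr)\dd\mu_j(y).
\]
The integrand is the $j$-th score of the path method from $p_jy$ to $y$, whose other scores vanish.
Reverse this segment on the negative part of $\mu_j$, and sum over $j$.
We obtain $\Psi=\int\Phi^\sigma\dd m(\sigma)$, for a finite positive measure $m$ on oriented axis-parallel segments.
Adding mass to a segment of length zero, we may assume that the total mass is an integer $n\ge1$.

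Draw a segment $[Y,Y']$ with law $m/n$.
Since $\sum_j\Psi(f)_j=0$ for all $f$, the points $Y$ and $Y'$ have the same law.
The loop formed by $\gamma_Y$, this segment and the reverse of $\gamma_{Y'}$ therefore has expected path method $\Psi/n$.
Let $\Gamma$ run through this loop $n$ times and then follow $\gamma_x$.
Then $\E[\Phi^\Gamma]=\Phi$, and $\Gamma$ has at most $N=n(2d+1)+d$ segments.
The crossing bound holds with $K'=N$. \qed

\subsection{Proof of Theorem~\ref{th:remainder}}

\textbf{Upper bound.}
By the Riesz--Markov and Radon--Nikodym theorems, there are a finite positive measure $m$ and functions $h_j\in L^1(m)$ such that $\phi(x,g)_j=\int g\,h_j\dd m$ for continuous $g$.
The Lipschitz assumption gives $\int|\sum_jc_jh_j|\dd m\le L\norm c_2$ for all $c\in\R^d$.
Let $a$ be a unit vector, and let $G_1,\dots,G_d$ be independent standard Gaussian variables.
As in the little Grothendieck inequality~\cite{pisier},
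\begin{equation}\label{eq:gt}
\sqrt{\frac2\pi}\int\Bigl(\sum_ja_j^2h_j^2\Bigr)^{1/2}\dd m
=\E\int\Bigl|\sum_jG_ja_jh_j\Bigr|\dd m
\le L\,\E\Bigl(\sum_jG_j^2a_j^2\Bigr)^{1/2}\le L .
\end{equation}

Write $R=R_{x_0}$ and $g_j(y)=R(y)-R(y^{(j)})$, where $y^{(j)}$ is $y$ with its $j$-th coordinate replaced by $\frac12$.
By sensitivity, $\phi(x,R)_j=\phi(x,g_j)_j$.
Taylor's formula gives $|g_j(y)|\le\frac12|\partial_jR(y)|+\frac M8$.
Moreover, $\norm{\nabla R(y)}_2\le M\norm{y-x_0}_2\le M\sqrt d$.
Hence $(\sum_jg_j(y)^2)^{1/2}\le\frac58M\sqrt d$ for every $y$.
By the Cauchy--Schwarz inequality and \eqref{eq:gt},
\[
a^\top\phi(x,R)=\int\sum_ja_jh_jg_j\dd m\le\frac58M\sqrt d\cdot\sqrt{\frac\pi2}\,L .
\]
Taking the supremum over $a$ proves the bound.

\textbf{Lower bound.}
For a bounded model $f$ and $\zeta\in\{0,1\}^d$, put $F(\zeta)=f(\zeta\odot x)$.
Under $\E_p$, let the coordinates of $\zeta$ be independent Bernoulli variables with parameter $p$.
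Owen's formula~\cite{gowen} writes the Shapley value of $F$ as
\[
S(F)_j=\int_0^1\frac{\E_p[F(\zeta)(\zeta_j-p)]}{p(1-p)}\dd p .
\]
This method is \texttt{linear}, \texttt{sensitive} and $0$-\texttt{complete}.
The variables $(\zeta_j-p)/\sqrt{p(1-p)}$ are orthonormal, so Bessel's inequality gives
\[
\norm{S(F)}_2\le\norm f_\infty\int_0^1\frac{\dd p}{\sqrt{p(1-p)}}=\pi\norm f_\infty .
\]
For $1\le i\le\lfloor d/2\rfloor$, define
\[
V(F)_{2i-1}=-V(F)_{2i}=\E_{1/2}\bigl[F(\zeta)(2\zeta_{2i-1}-1)(2\zeta_{2i}-1)\bigr],
\]
and set $V(F)_d=0$ if $d$ is odd.
This map is \texttt{linear} and \texttt{sensitive}, and its coordinates sum to zero.
Bessel's inequality gives $\norm{V(F)}_2\le\sqrt2\norm f_\infty$.
With $\alpha=(L-\pi)/\sqrt2$, the method $\phi(x,f)=S(F)+\alpha V(F)$ has all the required properties.

Take $x=(1,\dots,1)$, $x_0=0$ and $f(y)=\sum_{i\le d/2}y_{2i-1}y_{2i}$.
Then $M=1$ and $R_{x_0}=f$, and the two scores of each pair are $\frac12\pm\frac\alpha4$.
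By the Cauchy--Schwarz inequality,
\[
L^2=(\pi+\sqrt2\alpha)^2\le(4\pi^2+32)\Bigl(\frac14+\frac{\alpha^2}{16}\Bigr)\le72\Bigl(\frac14+\frac{\alpha^2}{16}\Bigr).
\]
Since $2\lfloor d/2\rfloor\ge2d/3$, we conclude that
\[
\norm{\phi(x,R_{x_0})}_2^2=2\lfloor d/2\rfloor\Bigl(\frac14+\frac{\alpha^2}{16}\Bigr)\ge\frac{L^2d}{108}\ge\frac{L^2d}{121} .
\]
This is the announced lower bound. \qed

\end{document}
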